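\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\cH}{\mathcal H}

\title{\textbf{A short proof of linear feedback stabilisation for a sterile insect technique control system}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Agbo bidi showed that a mosquito population is driven exponentially to extinction by a release of sterile males which is linear in the egg and total male densities, provided that the gain on the eggs exceeds an explicit threshold and that sterile males die faster than wild ones. We prove this theorem by adding three elementary differential inequalities. The proof also covers equal death rates, and it gives the best decay rate that does not depend on the mortality of the sterile males. The rate printed in the original statement contains an extra factor, which makes it false for some parameters. Our rate is always at least the corrected one.}
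\end{abstract}

\noindent\textbf{Keywords:} Sterile Insect Technique, Linear feedback, Global exponential stability, Piecewise linear Lyapunov function, Mosquito population control.

\section{Introduction}

The Sterile Insect Technique (SIT) fights the mosquitoes that carry dengue, Zika or malaria by releasing males whose matings produce no offspring. For control theory, the task is to choose the release rate so that extinction becomes a globally stable equilibrium. We work with the model of Strugarek, Bossin and Dumont \cite{SBD}, without Allee effect. Nonlinear stabilising laws were obtained by backstepping in \cite{AAC} and, for a reduced model, in \cite{CR}. A piecewise linear law was given in \cite{Bliman} (see also \cite{BB}). Agbo bidi \cite{A} then proved global exponential stability for two linear laws. The main result, \cite[Theorem 3.1]{A}, concerns a law which uses only the eggs and the total number of males.

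The proof in \cite{A}, the only one we know of, follows a principle found in \cite{BCDV,Bliman}: first show that the ratio $M_s/M$ of sterile to wild males eventually stays above a critical value, then deduce extinction. Integral formulas for $M$ and $M_s$ give a waiting time for the ratio. Three of the five variables are estimated by a Lyapunov function after that time, and by Gr\"onwall's lemma before it. The other two are recovered by convolution estimates, and initial data above the carrying capacity are treated separately.

The proof below needs no waiting time and never shows that the ratio becomes large. It rests on one observation. For a target ratio $\theta$ slightly below the feedback gain, the deficit $(\theta M-M_s)^+$, as long as it is positive, falls at a speed at least proportional to the egg density. The excess of fertile matings allowed by this deficit is at most proportional to the egg density. A multiple of the first effect therefore cancels the second. This gives one Lyapunov function for all five variables, valid from time zero on the whole nonnegative orthant.

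Two earlier ideas are close to this one. In \cite{AAC}, the backstepping law is built from a linear Lyapunov function for the wild population plus a multiple of $(\theta M-M_s)^2/(\theta M+M_s)$. We keep that structure and change the penalty. In \cite[Section IV]{Bliman}, a differential inequality for a difference $M_s-\theta M$ is considered and set aside, because it does not bound the ratio; the quantity $(\theta-M_s/M)^+$ is used instead. Piecewise linear Lyapunov functions are themselves a standard tool for positive systems \cite{BCV}. What we add is the cancellation described above. No result of these papers is used in our proofs.

The decay rate printed in \cite[Theorem 3.1]{A} needs a correction: one of its terms carries an extra factor $\beta_E$, and we give a counterexample to the statement as printed. We prove the corrected statement for all parameters. We also obtain the printed statement whenever it holds for all admissible sterile male death rates, which is the case for the parameter values chosen in \cite{A}.

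Section~\ref{sec:model} recalls the model. The main theorem is proved in Section~\ref{sec:first}, and the second law of \cite{A} is treated in Section~\ref{sec:second}. Section~\ref{sec:rate} compares the decay rates.

\section{The SIT control system}\label{sec:model}

The state is $x=(E,F,M,F_s,M_s)^T$. Its components are the densities of the aquatic phase (eggs, for short), of females mated with wild males, of wild males, of females mated with sterile males, and of sterile males. The parameters $\beta_E$ (oviposition rate), $\nu_E$ (hatching rate), $K$ (carrying capacity) and $\delta_E,\delta_F,\delta_M,\delta_s$ (death rates) are positive. The proportion of females at emergence is $\nu\in(0,1)$, and $\gamma\in(0,1]$ is the competitiveness of sterile males, written both $\gamma$ and $\gamma_s$ in \cite{A}. With the abbreviations
\[
a:=\nu_E+\delta_E,\qquad k:=\nu\nu_E,\qquad m:=(1-\nu)\nu_E,
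\]
and the release rate $u$, the system reads
\begin{equation}\label{sit}
\begin{aligned}
\dot E&=\beta_EF\Big(1-\frac EK\Big)-aE,\\
\dot F&=kpE-\delta_FF,\\
\dot M&=mE-\delta_MM,\\
\dot F_s&=k(1-p)E-\delta_FF_s,\\
\dot M_s&=u-\delta_sM_s,
\end{aligned}
\qquad\text{where } p=\frac{M}{M+\gamma M_s}.
\end{equation}
The basic offspring number, and its value when $M_s/M$ is held at $\theta$, are
\begin{equation}
R:=\frac{\beta_Ek}{a\delta_F},\qquad \cH(\theta):=\frac{R}{1+\gamma\theta}.
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{cccccccc}
\toprule
$\beta_E$&$\nu_E$&$\delta_E$&$\delta_F$&$\delta_M$&$\delta_s$&$\nu$&$K$\\
\midrule
8&0.05&0.03&0.04&0.1&0.12&0.49&50000\\
\bottomrule
\end{tabular}
\caption{The values chosen in \cite{A} (rates per day). We use them only in examples.}
\label{tab}
\end{table}

A \emph{solution} is a locally absolutely continuous map $x:[0,+\infty)\to[0,+\infty)^5$ satisfying \eqref{sit} almost everywhere, where $p(t)$ may take any value in $[0,1]$ when $M(t)=M_s(t)=0$. This includes solutions in the Filippov sense, as used in \cite{AAC}. The freedom in $p$ is harmless: if $M(t)=0$ at some $t>0$, the $\mathcal C^1$ function $M$ has a minimum there, so $mE(t)=\dot M(t)=0$. Hence, for all $\theta>0$ and $t>0$,
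\begin{equation}\label{mating}
M_s\ge\theta M\quad\Longrightarrow\quad pE\le\frac{E}{1+\gamma\theta}.
\end{equation}

\begin{remark}
Our estimates hold for every solution. For the laws below, which are linear with nonnegative coefficients, existence is standard. Where $M+\gamma M_s>0$ the vector field is smooth and does not point out of the orthant. Moreover $\dot M+\dot M_s\ge-\max\{\delta_M,\delta_s\}(M+M_s)$, and the sum of the five components grows at most exponentially. So there is a unique global solution if $M(0)+M_s(0)>0$. Otherwise, start from $M(0)=1/n$ and take a subsequence along which $x$ converges locally uniformly and $p$ converges weakly-$*$.
\end{remark}

\section{Stabilisation by linear feedback}

Throughout this section we suppose that
\begin{equation}\label{death}
\hat\delta:=\delta_s-\delta_M\ge0.
\end{equation}
In \cite{A} this inequality is strict. Given $\theta>0$, we define along a solution the deficit of sterile males and its indicator:
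\begin{equation}
D:=\max\{\theta M-M_s,0\},\qquad
\chi:=\begin{cases}1&\text{if }M_s<\theta M,\\0&\text{otherwise.}\end{cases}
\end{equation}
As the positive part of a locally absolutely continuous function, $D$ is locally absolutely continuous, and $\dot D=\chi\,(\theta\dot M-\dot M_s)$ almost everywhere. All differential inequalities below are meant almost everywhere.

\subsection{Feedback on the egg density and the total male density}\label{sec:first}

For $\psi>0$, the first law of \cite{A} is
\begin{equation}\label{law1}
u(x)=\psi mE+\hat\delta(M+M_s).
\end{equation}
It turns the last equation of \eqref{sit} into
\begin{equation}\label{Ms}
\dot M_s=\psi mE+\hat\delta M-\delta_MM_s.
\end{equation}

\begin{proposition}\label{prop1}
Assume \eqref{death} and let $0<\theta<\psi$. Every solution of \eqref{sit} with the law \eqref{law1} satisfies
\begin{equation}\label{ineqD}
\dot D+\delta_MD\le-(\psi-\theta)m\,\chi E.
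\end{equation}
\end{proposition}

\begin{proof}
By \eqref{Ms}, $\theta\dot M-\dot M_s+\delta_M(\theta M-M_s)=-(\psi-\theta)mE-\hat\delta M$. Multiply by $\chi$.
\end{proof}

The condition $\psi>(R-1)/\gamma$ means that $\cH(\psi)<1$. In that case let $\lambda(\psi)$ be the root in $(0,\min\{a,\delta_F\})$ of
\begin{equation}\label{root}
\Big(1-\frac sa\Big)\Big(1-\frac s{\delta_F}\Big)=\cH(\psi).
\end{equation}
It exists and is unique, since the left side decreases strictly from $1$ to $0$ on this interval. Explicitly,
\[
\lambda(\psi)=\tfrac12\Big(a+\delta_F-\sqrt{(a-\delta_F)^2+4a\delta_F\cH(\psi)}\Big).
\]
We set $c_*(\psi):=\min\{\lambda(\psi),\delta_M\}>0$.

\begin{theorem}\label{main}
Assume \eqref{death}, and let $\psi>0$ satisfy
\[
\psi>\frac{R-1}{\gamma}.
\]
Then the law \eqref{law1} makes $\mathbf 0$ globally exponentially stable in $[0,+\infty)^5$ for \eqref{sit}: for each $c\in[0,c_*(\psi))$ there is $C>0$ such that all solutions satisfy
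\begin{equation}\label{decay}
\norm{x(t)}\le C\norm{x(0)}e^{-ct}\qquad\forall\,t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Put $w:=\beta_E/(\delta_F-c)$. Since $c<\lambda(\psi)$, we have $a-c>wk/(1+\gamma\psi)$. So we can fix $\theta\in(0,\psi)$ such that
\[
\eta:=a-c-\frac{wk}{1+\gamma\theta}>0.
\]
Let $b:=1+\hat\delta/(\delta_M-c)$ and $B:=k+(\psi+b)m$, and consider
\[
L:=E+wF,\qquad G:=bM+F_s+M_s.
\]
On the whole orthant $\dot E\le\beta_EF-aE$. Also $pE\le E/(1+\gamma\theta)+\chi E$, by \eqref{mating} and $p\le1$. Therefore
\begin{equation}\label{ineqL}
\dot L+cL\le wk\,pE-(a-c)E\le-\eta E+wk\,\chi E.
\end{equation}
From \eqref{sit} and \eqref{Ms},
\begin{equation}\label{ineqG}
\dot G+cG\le BE-(\delta_F-c)F_s-(\delta_M-c)(M+M_s)\le BE.
\end{equation}
Now define
\begin{equation}\label{W}
W:=L+\frac{wk}{(\psi-\theta)m}\,D+\frac{\eta}{B}\,G.
\end{equation}
When \eqref{ineqL}, \eqref{ineqD} and \eqref{ineqG} are added with these weights, the right sides cancel. As $c<\delta_M$, we get $\dot W+cW\le0$, and so $W(t)\le W(0)e^{-ct}$.

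Finally, $L+\eta G/B$ is a linear form in $x$ with five positive coefficients, and $0\le D\le\theta M$. Hence there are constants $Q_1,Q_2>0$ with $Q_1\norm x\le W\le Q_2\norm x$ on $[0,+\infty)^5$. This proves \eqref{decay} with $C=Q_2/Q_1$.
\end{proof}

\begin{remark}
The waiting time in \cite{A} is $\psi/\hat\delta$, which is unbounded as $\hat\delta\to0$. For $\hat\delta=0$ there is no waiting time at all, since $M_s/M$ vanishes identically along the solution $(0,0,e^{-\delta_Mt},0,0)^T$. The proof above is unaffected.
\end{remark}

In biological terms, a shortage of sterile males may last a long time, but the eggs present during the shortage trigger releases that reduce it. The total harm is thus controlled by the initial deficit. For example, take $\gamma=1$, $\psi=2R$ and the values of Table~\ref{tab}. Then $\cH(\psi)<1/2$, and \eqref{decay} holds with $c=0.015$ per day. The rate stated in \cite{A} is below $0.009$ in this case.

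\subsection{Feedback on the egg density and the wild male density}\label{sec:second}

For $\sigma>0$, the second law of \cite{A} is
\begin{equation}\label{law2}
u(x)=\alpha M+\sigma mE.
\end{equation}
It is studied there for $\alpha>\sigma\hat\delta$ (Proposition 3.2 and Theorem 3.2 of \cite{A}).

\begin{theorem}\label{second}
Assume \eqref{death}, and let $\sigma>0$ and $\alpha$ satisfy
\[
\sigma>\frac{R-1}{\gamma},\qquad\alpha\ge\sigma\hat\delta.
\]
Then for each $c\in[0,c_*(\sigma))$ there is $C>0$ such that all solutions of \eqref{sit} with the law \eqref{law2} satisfy \eqref{decay}.
\end{theorem}

\begin{proof}
Equation \eqref{Ms} now holds with $\psi=\sigma$ and with $\alpha M-\hat\delta M_s$ in place of $\hat\delta M$. For $0<\theta<\sigma$, this term is nonnegative where $M_s<\theta M$, which gives \eqref{ineqD}. It is at most $\alpha M$, which gives \eqref{ineqG} with $b:=1+\alpha/(\delta_M-c)$. The rest of the proof of Theorem~\ref{main} does not involve $u$.
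\end{proof}

\subsection{Comparison of the decay rates}\label{sec:rate}

We keep the assumptions of Theorem~\ref{main}, and write $\cH,\lambda,c_*$ for their values at $\psi$. In \cite[Theorem 3.1]{A}, estimate \eqref{decay} is stated for $0\le c<c_e$, where
\begin{equation}\label{ce}
c_e:=\min\Big\{\frac{k(1-\cH)}{1+\cH},\ \frac{\beta_E\delta_F(1-\cH)}2,\ \delta_M,\ \delta_F,\ \delta_s,\ a\Big\}.
\end{equation}
The second entry comes from a Lyapunov function in which $F$ has the coefficient $2\beta_E/(\delta_F(1-\cH))$, and whose derivative contains $-\beta_EF$. The resulting rate is $\delta_F(1-\cH)/2$, without $\beta_E$, as in the similar computation in \cite[proof of Theorem 2.2]{AAC}. Let $c_e'$ be the minimum \eqref{ce} with this corrected entry. The next proposition shows that Theorem~\ref{main} contains the corrected statement.

\begin{proposition}\label{compare}
One has $c_e'\le c_*$. If $k/a+k/\delta_F\le1$, then also $c_e\le c_*$.
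\end{proposition}

\begin{proof}
Both numbers are at most $\delta_M$, so it suffices to compare them with the root $\lambda$ of \eqref{root}. For $s=c_e'$, using $k<a$, we have $s<\min\{a,\delta_F\}$ and
\[
\Big(1-\frac sa\Big)\Big(1-\frac s{\delta_F}\Big)\ge\frac{2\cH}{1+\cH}\cdot\frac{1+\cH}2=\cH.
\]
Under the additional assumption, $s=c_e$ satisfies $s\le k(1-\cH)<\min\{a,\delta_F\}$, and the same product is at least $1-s/a-s/\delta_F\ge\cH$. In both cases $s\le\lambda$.
\end{proof}

For Table~\ref{tab}, $k/a+k/\delta_F=0.91875$, so the printed rate is valid there for every admissible $\psi$. The rate given in \cite{A} for the second law is \eqref{ce} with $\sigma$ in place of $\psi$, so the same comparison applies to Theorem~\ref{second}.

To see which rates are impossible, set
\[
\Phi(s):=(a-s)(\delta_F-s)\Big(1+\gamma\psi+\frac{\gamma\hat\delta}{\delta_M-s}\Big)-\beta_Ek.
\]

\begin{proposition}\label{sharp}
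Consider \eqref{sit} with the law \eqref{law1}, under the assumptions of Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] If $0<c<\min\{a,\delta_F,\delta_M\}$ and $\Phi(c)<0$, then there is no $C$ for which \eqref{decay} holds for all solutions.
\item[(ii)] If $c>c_*$, the same conclusion holds for all $\delta_s\ge\delta_M$ close enough to $\delta_M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\cH<1$, we have $\Phi(0)>0$, so $\Phi(s)=0$ for some $s\in(0,c)$. Put $r:=\psi+\hat\delta/(\delta_M-s)$, $q:=1/(1+\gamma r)$ and
\[
v:=\Big(1,\ \frac{kq}{\delta_F-s},\ \frac m{\delta_M-s},\ \frac{k(1-q)}{\delta_F-s},\ \frac{rm}{\delta_M-s}\Big)^T\in(0,+\infty)^5.
\]
Substitution shows that $e^{-st}v$ solves the closed-loop system with $1/K$ replaced by $0$; the equation for $E$ amounts to $\Phi(s)=0$. Let $x^\varepsilon$ be the solution of the actual system with $x^\varepsilon(0)=\varepsilon v$. Then $x^\varepsilon/\varepsilon$ starts at $v$ and solves the system with $1/K$ replaced by $\varepsilon/K$. The vector field is smooth in the open orthant, so continuous dependence on parameters gives $x^\varepsilon(t)/\varepsilon\to e^{-st}v$ for each $t$, as $\varepsilon\to0$. Thus \eqref{decay} would imply $e^{-st}\le Ce^{-ct}$ for all $t\ge0$, which contradicts $s<c$.

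(ii) If $c_*=\delta_M$, use a solution with $E=F=0$ and $M=e^{-\delta_Mt}$. Otherwise $c_*=\lambda<\delta_M$, and after decreasing $c$ we may assume that $\lambda<c<\min\{a,\delta_F,\delta_M\}$. Then $(a-c)(\delta_F-c)(1+\gamma\psi)<\beta_Ek$. Hence $\Phi(c)<0$ for small $\hat\delta$, and (i) applies.
\end{proof}

So $c_*$ is the best bound on the rate that does not depend on $\delta_s$. By \eqref{death}, $c_e$ does not depend on $\delta_s$ either. With the other parameters fixed, the printed statement therefore holds for all $\delta_s>\delta_M$ if and only if $c_e\le c_*$, and it then follows from Theorem~\ref{main}.

\begin{remark}
The printed rate does fail for some parameters. In Table~\ref{tab}, change $\nu_E$ to $0.25$, the upper end of the range listed in \cite{A}, and take $\gamma=1$ and $\psi=2R$. Then $a=0.28$, $k=0.1225$, $R=87.5$ and $\cH<1/2$, which gives $c_e=\delta_F=0.04$. However,
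\[
\Phi(0.02)=0.26\cdot0.02\cdot176.25-0.98=-0.0635<0.
\]
By Proposition~\ref{sharp}(i), estimate \eqref{decay} already fails for $c=c_e/2$.
\end{remark}

\section{Conclusion}

Under the conditions of \cite{A} on the gains, global exponential stability for both linear laws follows from the single Lyapunov function \eqref{W}. The feedback enters the proof only twice: it must be large enough to reduce the deficit of sterile males, as in \eqref{ineqD}, and small enough for the sterile males to disappear with the wild population, as in \eqref{ineqG}.

The argument includes the case $\delta_s=\delta_M$, in which the law \eqref{law1} requires only egg counts. For this law, $c_*(\psi)$ is the optimal bound among those valid for all $\delta_s>\delta_M$. We have not determined the optimal rate for a given $\delta_s>\delta_M$, which may be larger.

\end{document}
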